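\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Nx}{\mathcal{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Orm}{\mathrm{O}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\newcommand{\exend}{\hfill$\lozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\textsc{Sliding Windows for Relaxing \\ Metric Information in LTL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
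A theorem of Furia and Spoletini reduces LTL satisfiability over words of bounded variability to the satisfiability of a formula without \emph{next}, whose size is polynomial in the variability bound $\V$ and in the non-metric part of the input, however large the distances are.
This paper gives a short proof of that theorem, with a running time that is polynomial for each fixed $\V$; as in the original, variability is counted on the letters of a normal form.
Time polynomial in $\V$ as well is obtained only by allowing the size to depend on the logarithm of the distances.
The original construction aims at both properties together, but it is incorrect.
Having both is shown to be equivalent to $\NSPACE(N) \subseteq \DTIME(2^{\Orm(N^{1-\varepsilon})})$ for some $\varepsilon>0$, which would refute the Satisfiability Hypothesis of Stearns and Hunt.
\end{abstract}

\section{Introduction and motivation}

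In linear temporal logic (LTL), a distance of $d$ instants is written with $d$ nested \emph{next} operators.
A specification that mixes days and years is therefore long, even when very little happens in its models.
Furia and Spoletini \cite{FS09} proposed to exploit such sparseness.
Let $d$ be the largest distance in a formula $\phi$, let $n$ be the size of $\phi$ when its \emph{next} operators are not counted, and consider only the words that change at most $\V$ times in any $d$ instants.
Their main theorem \cite[Theorem~18]{FS09} states that one can build, in polynomial time, a \emph{qualitative} formula (one without \emph{next}) that is satisfiable iff $\phi$ has such a model, and whose size is polynomial in $n$ and $\V$ and independent of $d$.
Changes are counted on the letters of a normal form of $\phi$, recalled in Section~\ref{sec:snf}.

The present paper proves this with one observation: a window of $d+1$ instants with at most $\V$ changes has a short run-length code.
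The models are thus the paths of a graph on short codes.
If $\log d$ is small compared with $n$, a small qualitative formula describes the graph.
If it is large, the input is so long that there is time to search the graph.
The Pnueli operators and the stretching of words used in \cite{FS09} are not needed.

The words ``polynomial time'' require care, because the statement in \cite{FS09} calls $\V$ a parameter and does not say how the time depends on it.
The results are as follows.
\begin{itemize}
\item The theorem holds with time $|\phi|^{\Orm(\V)}$, which is \emph{polynomial for each fixed $\V$}.
The size bound is a single polynomial in $n$ and $\V$ (Theorem~\ref{th:main}).
\item Time polynomial in both $|\phi|$ and $\V$ suffices if the size may also depend polynomially on $\log d$ (Lemma~\ref{lem:formula}).
\item The construction of \cite{FS09} aims at the \emph{uniform} version: time polynomial in both $|\phi|$ and $\V$, and size independent of $d$.
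That construction is incorrect (Example~\ref{ex:counter}).
\textbf{The uniform version is not proved here.}
It is shown instead to be equivalent to a deterministic simulation of nondeterministic linear space in time $2^{\Orm(N^{1-\varepsilon})}$ (Theorem~\ref{th:uniform}).
Proving it would refute the Satisfiability Hypothesis, and disproving it would separate P from PSPACE.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:def} fixes notation and states three classical facts.
Section~\ref{sec:main} contains the whole proof of the main theorem.
Section~\ref{sec:uniform}, on which that proof does not depend, treats the uniform version.
Section~\ref{sec:concl} concludes.

\subsection{Related work}

The problem, the normal form, and the idea of simulating \emph{next} with an alternating letter come from \cite{FS09}, which relates the last to a construction of Etessami \cite{Ete00}.
The same authors later gave a translation into B\"uchi automata \cite{FS12}, which is not examined here, and studied how to decide whether all models of a formula have bounded variability \cite{FS17}.
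No other proof or correction of their theorem is known to us.
Over dense time, bounded variability was exploited by Wilke \cite{Wil94} and by Furia and Rossi \cite{FR08}; run-length codes are a discrete counterpart of remembering boundedly many recent events with clocks.

Solving an instance outright when it is long compared with its parameter is the standard way to obtain a kernel \cite{CCDF97}.
Equivalences between parameterized and subexponential complexity are also a known theme \cite{CG07}.
The closest in spirit to Theorem~\ref{th:uniform} is due to Lampis and Vasilakis \cite{LV26}, who relate the fixed-parameter tractability of the class XNLP to faster simulations of space-bounded nondeterministic machines.
The reduction in Section~\ref{sec:uniform} combines Minsky's simulation of tapes by counters \cite{Min67} with the familiar encoding of counter machines by time distances \cite{AH93,AHV93}.

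The \emph{Satisfiability Hypothesis} \cite{SH90} asserts that for no $\varepsilon>0$ can the satisfiability of CNF formulas of length $L$ be decided in time $\Orm(2^{L^{1-\varepsilon}})$.
The recent algorithms that refute the Exponential Time Hypothesis are consistent with it; see \cite{MIT26}.

\section{Definitions}\label{sec:def}

\subsection{LTL formulas}

Formulas are built from propositional letters with $\neg$, $\wedge$, $\U$ (\emph{until}), and $\X$ (\emph{next}).
The other connectives, $\F$, and $\G$ are the usual abbreviations.
A \emph{word} over a finite set of letters is an infinite sequence $w(0)w(1)\cdots$ of subsets of that set, called \emph{symbols}.
The formula $\X\psi$ holds at position $i$ if $\psi$ holds at $i+1$.
The formula $\psi_1 \U \psi_2$ holds at $i$ if $\psi_2$ holds at some $j \geq i$ and $\psi_1$ holds at $i,\ldots,j-1$.
A word is a \emph{model} of the formulas that hold at its position $0$.

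The size $|\phi|$ is the number of nodes in the syntax tree of $\phi$, so distances are written in unary.
A \emph{block} is a subformula $\X^k\psi$ whose chain of $k \geq 1$ \emph{next} operators is maximal.
Throughout, $d$ is the largest such $k$ in $\phi$, and $n$ is the number of nodes of $\phi$ other than $\X$.
We assume $d \geq 1$, as otherwise $\phi$ is already qualitative.
In the notation of \cite{FS09}, $d = d(\phi)$ and $n = |\phi|_{\mathsf{p}} + |\phi|_{\mathsf{U}}$; the number $s(\phi)$ of distinct blocks is at most $n$.

The proofs rely on the following classical facts.

\begin{proposition}[\cite{Lam83}]\label{prop:stutter}
Repeating each symbol of a word a positive finite number of times does not affect whether the word is a model of a qualitative formula.
\end{proposition}

\begin{proposition}[\cite{VW94}]\label{prop:aut}
The models of a formula $\psi$ are accepted by a B\"uchi automaton whose states are strings of $\Orm(|\psi|)$ bits, and whose initial states, accepting states, and transitions are recognizable in polynomial time given $\psi$.
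Consequently, the satisfiability of $\psi$ is decidable in time $2^{\Orm(|\psi|)}$.
Whether a finite vertex-labelled graph has an infinite path whose labels form a model of $\psi$ is decidable in time $2^{\Orm(|\psi|)}$ times a polynomial in the size of the graph.
\end{proposition}

\begin{proposition}[\cite{Cook71}]\label{prop:cook}
Fix a polynomial-time algorithm $A$.
Given a string $y$ and a number $m$, one can build in time polynomial in $|y|+m$ a propositional formula $T(v,z)$ such that, for all $v \in \{0,1\}^m$, $A$ accepts $(y,v)$ iff $T(v,z)$ is true for some $z$.
\end{proposition}

\subsection{Variability}

A \emph{change} of $w$ is a position $i$ with $w(i) \neq w(i+1)$.
Following \cite{FS09}, a \emph{non-stuttering step} is a change or a position from which $w$ is constant.
For an integer $\V>0$, the set $\var(\Q,\V/d)$ consists of the words over $\Q$ with at most $\V$ non-stuttering steps among any $d$ consecutive positions.
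Equivalently, $w \in \var(\Q,\V/d)$ iff both of the following hold:
\begin{itemize}
\item[(V1)] any $d$ consecutive positions contain at most $\V$ changes of $w$;
\item[(V2)] if $\V<d$, then $w$ has infinitely many changes.
\end{itemize}

\subsection{Separated-next form}\label{sec:snf}

Remove the blocks of $\phi$ one at a time, innermost first.
If the argument $\psi$ of the block is not propositional, replace it by a fresh letter $u$ and record $\G(u \Leftrightarrow \psi)$.
The block now reads $\X^k\pi$ with $\pi$ propositional; replace it by a fresh letter $x$ and record $\G(x \Leftrightarrow \X^k\pi)$.
Equal subformulas may share a letter.
The conjunction of the records and of what remains of $\phi$ is the \emph{separated-next form}
\begin{equation}\label{eq:snf}
\eta \;=\; \kappa \;\wedge \bigwedge_{1 \leq i \leq M} \G\left(x_i \Leftrightarrow \X^{d_i}\pi_i\right),
\end{equation}
where $\kappa$ is qualitative, each $\pi_i$ is propositional, and $\max_i d_i = d$.
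Let $\Q$ be the set of letters of $\eta$.
There are at most $n$ blocks, so $|\Q| \leq 3n$, and $\kappa$ and the $\pi_i$ have total size $\Orm(n)$.
Each letter of $\Q$ names a subformula of $\phi$, the letters of $\phi$ naming themselves.
The \emph{extension} of a word over the letters of $\phi$ makes each letter of $\Q$ true exactly where the subformula it names holds.
The models of $\eta$ are the extensions of the models of $\phi$.

Call $(\phi,\V)$ \emph{positive} if $\eta$ has a model in $\var(\Q,\V/d)$.
This is the meaning of ``$\phi$ is satisfiable over $\var(\Q,\V/d(\phi))$'' in \cite[Theorem~18 and Lemma~20]{FS09}.
A \emph{translation} is a deterministic algorithm that maps every pair $(\phi,\V)$ to a qualitative formula that is satisfiable iff $(\phi,\V)$ is positive.

\begin{example}\label{ex:run}
The formula $\phi_k = (\X^{10}\neg\X^{10}p) \wedge \X^k p$ has separated-next form
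\[
x_2 \wedge x_3 \wedge \G(x_1 \Leftrightarrow \X^{10}p) \wedge \G(x_2 \Leftrightarrow \X^{10}\neg x_1) \wedge \G(x_3 \Leftrightarrow \X^k p).
\]
For $k=20$ it is unsatisfiable.
For $k=30$, let $p$ hold exactly at the positions congruent to $30$ modulo $100$.
In the extension, $x_1$ is true only at residue $20$, $x_2$ is false only at residue $10$, and $x_3$ is true only at residue $0$.
This is a model with eight changes per period, so $(\phi_{30},8)$ is positive. \exend
\end{example}

\section{LTL with bounded variability}\label{sec:main}

\begin{theorem}\label{th:main}
There is a translation that runs in time $|\phi|^{\Orm(\V)}$, hence in polynomial time for each fixed $\V$, and whose output has size bounded by a fixed polynomial in $n$ and $\V$, independently of $d$.
\end{theorem}

\paragraph{Informal presentation.}
Condition (V1) and the metric conjuncts of \eqref{eq:snf} only concern $d+1$ consecutive symbols.
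They can be enforced by sliding a window along the word, one instant at a time (Lemma~\ref{lem:windows}).
If the run-length code of the window is stored in propositional letters, one slide is a propositional constraint on two consecutive positions, and an alternating letter expresses it without $\X$ (Lemma~\ref{lem:formula}).
This leaves a dependence on $\log d$, which a case distinction removes.

\subsection{Windows}\label{sec:windows}

A \emph{window} is a sequence $u = u(0)\cdots u(d)$ of subsets of $\Q$ such that:
\begin{itemize}
\item[(W1)] $u(j) \neq u(j+1)$ for at most $\V$ indices $j<d$;
\item[(W2)] for every $i$, $x_i \in u(0)$ iff $u(d_i)$ satisfies $\pi_i$.
\end{itemize}
The \emph{window graph} has the windows as vertices, labels $u$ with $u(0)$, and has an edge from $u$ to $u'$ iff $u(1)\cdots u(d) = u'(0)\cdots u'(d-1)$.
To account for (V2), let $\kappa' = \kappa$ if $\V \geq d$, and otherwise
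\[
\kappa' \;=\; \kappa \wedge \bigvee_{q \in \Q} (\G\F q \wedge \G\F\neg q).
\]
An infinite path is \emph{good} if its labels form a model of $\kappa'$.

\begin{lemma}\label{lem:windows}
$(\phi,\V)$ is positive iff the window graph has a good path.
\end{lemma}
\begin{proof}
A word $w$ satisfies (V1) and the metric conjuncts of \eqref{eq:snf} iff all its factors $w(t)\cdots w(t+d)$ are windows.
In that case the factors form a path labelled by $w$.
Conversely, every infinite path $u_0u_1\cdots$ consists of the factors of its own label sequence, because $u_t(j) = u_{t+1}(j-1) = \cdots = u_{t+j}(0)$.
Finally, $\kappa'$ expresses $\kappa$ and (V2).
\end{proof}

By (W1), a window consists of at most $\V+1$ maximal runs of equal symbols.
Its \emph{code} lists them in order as pairs (symbol, length), padded to $\V+1$ pairs with $(\emptyset,0)$.
A length takes $\lambda = \lceil \log_2(d+2) \rceil$ bits, so a code has
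\[
b = (\V+1)(|\Q|+\lambda)
\]
bits, of which the first $|\Q|$ are the label.

The \emph{edge test} receives $\eta$ with its distances in binary, $\V$ in unary, and two strings of $b$ bits.
It decides whether the strings are the codes of two windows joined by an edge.
It checks that each list is well formed, with lengths summing to $d+1$.
It locates each $u(d_i)$ by adding up lengths, and checks (W2).
It then deletes the first symbol of the first window and the last symbol of the second, each by decrementing one length and dropping the run if it becomes empty, and compares the two lists of runs.
All this takes time polynomial in $n+\V+\lambda$.

\begin{example}
The first window of the model of $\phi_{30}$ in Example~\ref{ex:run} has runs
\[
(\{x_2,x_3\},1)\ (\{x_2\},9)\ (\emptyset,1)\ (\{x_2\},9)\ (\{x_1,x_2\},1)\ (\{x_2\},9)\ (\{p,x_2\},1).
\]
The next window loses the first run and gains a last run $(\{x_2\},1)$. \exend
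\end{example}

\subsection{Relaxing distance formulas}

\paragraph{Detailed construction.}
Take letters $c = c_1,\ldots,c_b$ for the current code, where the first $|\Q|$ are the letters of $\Q$ themselves, and fresh letters $\hat c = \hat c_1,\ldots,\hat c_b$ for the previous code.
Proposition~\ref{prop:cook}, applied to the edge test, gives a propositional formula $T(\hat c,c,z)$ that is true for some value of the fresh letters $z$ iff there is an edge from $\hat c$ to $c$.
With one more fresh letter $s$, define
\[
\Nx\psi \;=\; \big(s \wedge (s \U (\neg s \wedge \psi))\big) \vee \big(\neg s \wedge (\neg s \U (s \wedge \psi))\big).
\]
Thus $\Nx\psi$ holds at a position iff $s$ later takes the opposite value, and $\psi$ holds at the first position where it does.
The qualitative formula is
\begin{equation}\label{eq:xi}
\xi \;=\; \kappa' \wedge \G\Big( \Nx T \wedge \bigwedge_{1 \leq j \leq b} (c_j \Leftrightarrow \Nx \hat c_j) \Big).
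\end{equation}

\begin{lemma}\label{lem:formula}
The map $(\phi,\V) \mapsto \xi$ is a translation.
It runs in time polynomial in $|\phi|+\V$, and $|\xi|$ is polynomial in $n+\V+\lambda$.
\end{lemma}
\begin{proof}
The bounds follow from Proposition~\ref{prop:cook}.
By Lemma~\ref{lem:windows}, it remains to show that $\xi$ is satisfiable iff there is a good path.

\emph{From a path to a model.}
Let $u_0u_1\cdots$ be good.
At position $t$, make $s$ true iff $t$ is even, and let $c$ be the code of $u_t$.
If $t>0$, let $\hat c$ be the code of $u_{t-1}$ and choose $z$ so that $T$ is true.
On this word $\Nx$ coincides with $\X$, and the letters of $\Q$ spell the labels of the path.
Hence $\xi$ holds.

\emph{From a model to a path.}
In a model of $\xi$, the formula $\Nx T$ holds everywhere, so $s$ alternates infinitely often.
Let $I_0,I_1,\ldots$ be the maximal intervals on which $s$ is constant.
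Anywhere in $I_t$, the operator $\Nx$ refers to the first position of $I_{t+1}$.
Therefore $c$ has a constant value $c^t$ on $I_t$, namely the value of $\hat c$ at that first position.
Since $T$ holds there, there is an edge from $c^t$ to $c^{t+1}$.
The projection of the model on $\Q$ satisfies $\kappa'$, and it is the label sequence of the path $c^0c^1\cdots$ with the $t$-th label repeated $|I_t|$ times.
By Proposition~\ref{prop:stutter}, the path is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\lambda \leq n$, output $\xi$; by Lemma~\ref{lem:formula} its size is polynomial in $n+\V$.
If $\lambda>n$, then $b = \Orm(\V\lambda)$ and $|\kappa'| = \Orm(\lambda)$.
Build the window graph by running the edge test on all pairs of $b$-bit strings, and decide by Proposition~\ref{prop:aut} whether it has a good path.
Output $\top$ if it does and $\bot$ otherwise, which is correct by Lemma~\ref{lem:windows}.
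This takes time $2^{\Orm(\V\lambda)}$, which is $|\phi|^{\Orm(\V)}$ because $|\phi|>d$.
\end{proof}

\section{The uniform version}\label{sec:uniform}

Call a translation \emph{uniform} if it runs in time polynomial in $|\phi|+\V$ and its output has size polynomial in $n+\V$.
This section determines what the existence of one amounts to.

\begin{theorem}\label{th:uniform}
A uniform translation exists iff there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:collapse}
\NSPACE(N) \subseteq \DTIME\big(2^{\Orm(N^{1-\varepsilon})}\big).
\end{equation}
In particular, none exists if the Satisfiability Hypothesis is true, and one exists if $\mathrm{P} = \mathrm{PSPACE}$.
\end{theorem}

\paragraph{Informal presentation.}
Even on words with few changes, distances can be added and compared exactly.
This is what the construction of \cite{FS09} overlooks.

\begin{example}\label{ex:counter}
The formula $\phi'$ of \cite[Section~5.2]{FS09} depends on the distances only through their order and through the gaps between consecutive distinct distances, starting from $0$.
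Every gap larger than $\V$ is replaced by the same symbol $*$.
Take $\V=8$ and the formulas of Example~\ref{ex:run}.
The gaps are $10,10$ for $\phi_{20}$ and $10,20$ for $\phi_{30}$, so both formulas yield the same $\phi'$.
But $(\phi_{30},8)$ is positive and $(\phi_{20},8)$ is not.
Hence Lemma~20 of \cite{FS09}, which asserts the correctness of $\phi'$, is false. \exend
\end{example}

In fact, each of $k$ distances can store about $\log d$ bits of a tape, on which the formula can then compute.
A uniform translation would compress that computation to a size polynomial in $k$ alone.

\subsection{Encoding counter programs}

The first lemma bounds the changes introduced by the letters of the normal form.

\begin{lemma}\label{lem:ext}
If any $d$ consecutive positions contain at most $v$ changes of $w$, then they contain at most $3n^2v$ changes of its extension.
\end{lemma}
\begin{proof}
For a subformula $\theta$ of $\phi$, count the $\X$ operators on each path from the root of $\theta$ to a leaf, and let $J(\theta)$ be the set of these counts; $|J(\theta)| \leq n$.
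If $\theta$ has different truth values at $i$ and $i+1$, then $i+j$ is a change of $w$ for some $j \in J(\theta)$.
This follows by induction on $\theta$.
For $\theta = \theta_1 \U \theta_2$, the equivalence of $\theta$ with $\theta_2 \vee (\theta_1 \wedge \X\theta)$ shows that $\theta$ has the same value at $i$ and $i+1$ whenever both $\theta_1$ and $\theta_2$ do.
So each of the at most $3n$ letters of $\Q$ contributes at most $nv$ changes.
\end{proof}

A \emph{program} with $k$ counters is a finite set $E$ of instructions, two of which are distinguished as $e_{\mathrm{in}}$ and $e_{\mathrm{acc}}$.
An instruction $e$ has a set $Z_e$ of counters, a vector $\delta_e \in \{-1,0,1\}^k$, and a set $S_e \subseteq E$ of successors.
It can be executed on $y \in \mathbb{N}^k$ if $y_j=0$ for all $j \in Z_e$ and $y+\delta_e \in \mathbb{N}^k$.
It then replaces $y$ by $y+\delta_e$ and passes control to any member of $S_e$.
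The program \emph{accepts} $a \in \mathbb{N}^k$ if some infinite execution from $e_{\mathrm{in}}$ and $a$ visits $e_{\mathrm{acc}}$.
It is \emph{$B$-bounded} on $a$ if all counters stay below $B$ in every finite or infinite execution from $e_{\mathrm{in}}$ and $a$.

\begin{lemma}\label{lem:counters}
Given $B \geq 2$, a vector $a$, and a program that is $B$-bounded on $a$, one can build in time polynomial in $k+|E|+B$ a pair $(\phi,\V)$ that is positive iff the program accepts $a$, with $n$ and $\V$ polynomial in $k+|E|$.
\end{lemma}
\begin{proof}
Divide time into \emph{rounds} of $B$ positions, one round for each executed instruction.
Use letters $t$ and $o$, a letter $e$ for each instruction, and a letter $p_j$ for each counter.
The value of counter $j$ will be the offset of $p_j$ in the round.
Let $\phi$ be the conjunction of
\begin{align}
& \G(o \Rightarrow \G o) \wedge \X^{B-1}\neg o \wedge \X^B o \wedge t \wedge \X(\neg t \U o) \wedge \G(t \Leftrightarrow \X^B t), \label{eq:c1}\\
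& e_{\mathrm{in}} \wedge \F e_{\mathrm{acc}} \wedge \bigwedge_{e \neq f} \G\neg(e \wedge f) \wedge \bigwedge_e \G\Big(e \Rightarrow \X\big((\neg t \wedge e) \vee (t \wedge \textstyle\bigvee_{f \in S_e} f)\big)\Big), \label{eq:c2}\\
& \bigwedge_j \Big(\X^{a_j}p_j \wedge \G\big(p_j \Rightarrow \X(\neg p_j \U t)\big)\Big), \label{eq:c3}\\
& \bigwedge_e \bigwedge_{j \in Z_e} \G(e \wedge p_j \Rightarrow t) \;\wedge\; \bigwedge_e \bigwedge_j \G\big(e \wedge p_j \Rightarrow \X^{B+\delta_e(j)}p_j\big). \label{eq:c4}
\end{align}
Formula \eqref{eq:c1} says that $o$ holds exactly from position $B$ on, and $t$ exactly at the start of each round.
Given this, \eqref{eq:c2} says that a single instruction $e^r$ holds throughout round $r$, that $e^0 = e_{\mathrm{in}}$ and $e^{r+1} \in S_{e^r}$, and that $e_{\mathrm{acc}}$ occurs.
Formula \eqref{eq:c3} says that $p_j$ holds at $a_j$, and at most once per round.

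An accepting execution with counter values $y^0,y^1,\ldots$ gives a model of $\phi$, in which $p_j$ holds exactly at the positions $rB+y^r_j$.
Conversely, take a model.
Suppose inductively that $e^0,\ldots,e^{r-1}$ can be executed from $a$ with result $y$, and that each $p_j$ holds at $rB+y_j$.
Write $e = e^r$.
The first part of \eqref{eq:c4} gives $y_j=0$ for $j \in Z_e$.
The second part places $p_j$ at $(r+1)B+y_j+\delta_e(j)$.
If $y_j+\delta_e(j)=-1$, then $p_j$ holds at both the first and the last position of round $r$, contradicting \eqref{eq:c3}.
So $e$ can be executed, and by boundedness the new occurrence of each $p_j$ lies in round $r+1$.
Thus every model encodes an accepting execution.

In a model, a change occurs only at the first or last position of a round, or at or just before an occurrence of some $p_j$.
This gives at most $2k+2$ changes per round.
Since $d \leq B+1$, any $d$ consecutive positions meet at most two rounds.
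Set $\V = 3n^2(4k+4)$.
By Lemma~\ref{lem:ext}, the extension of every model satisfies (V1), and it satisfies (V2) because of $t$.
Hence $(\phi,\V)$ is positive iff $\phi$ is satisfiable.
Finally, $n = \Orm(|E|^2+k|E|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uniform}}

\paragraph{A uniform translation implies \eqref{eq:collapse}.}
A language in $\NSPACE(N)$ is accepted by a nondeterministic one-tape machine that never leaves the $N+2$ cells holding its input and two endmarkers \cite{Kur64}.
Write its tape symbols as the digits $1,\ldots,g-1$.
Cut the tape into $m = \lceil N^{\varepsilon} \rceil$ nonempty segments of at most $\ell = \lceil (N+2)/m \rceil$ cells, where $0<\varepsilon<1$ is chosen below.

Store each segment in two stacks, one for its cells to the left of the head and one for its other cells, each with the cell nearest the head on top.
Store each stack in a counter as a number in base $g$, with the top as least significant digit.
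This number is below $B = g^{\ell}$, and is zero iff the stack is empty.
The control of the program remembers the state of the machine and the index of the segment under the head.

A step of the machine amounts to a constant number of pushes, pops, and emptiness tests on that segment and its neighbours.
A push multiplies by $g$ and adds a digit; a pop divides by $g$ with remainder.
Each takes a constant number of instructions, which loop to move the value to a scratch counter and back.
No intermediate value reaches $B$, and a wrongly guessed branch blocks on a decrement or a zero test.
When the machine accepts, the program loops on $e_{\mathrm{acc}}$ without altering the counters.
The result is a $B$-bounded program with $2m+1$ counters and $\Orm(m)$ instructions, which accepts the encoding of the initial tape iff the machine accepts.

Apply Lemma~\ref{lem:counters} and then the uniform translation.
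In time polynomial in $m+B$, that is $2^{\Orm(N^{1-\varepsilon})}$, this yields a formula of size $\Orm(m^{\gamma})$.
The integer $\gamma \geq 1$ depends on the translation, but not on the language or on $\varepsilon$.
By Proposition~\ref{prop:aut}, satisfiability of this formula is decidable in time $2^{\Orm(N^{\gamma\varepsilon})}$.
The choice $\varepsilon = 1/(\gamma+1)$ gives \eqref{eq:collapse}.

\paragraph{Inclusion \eqref{eq:collapse} implies a uniform translation.}
Decreasing $\varepsilon$ if necessary, assume that $1/\varepsilon \geq 2$ is an integer.
A nondeterministic machine can find a good path by guessing, step by step, a path to an accepting cycle in the product of the window graph with the automaton of Proposition~\ref{prop:aut} for $\kappa'$.
It stores a constant number of codes and automaton states.
The arithmetic in the edge test consists of additions, decrements, and comparisons, so it needs only space linear in the length of the numbers.
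Hence there is a polynomial $H$ in $n+\V$ such that $H\lambda$ bounds both the space used and the length of $(\eta,\V)$, with distances in binary and $\V$ in unary.

Padded to length $H\lambda$, the positive instances thus form a language in $\NSPACE(N)$.
By \eqref{eq:collapse}, it is decidable in deterministic time $2^{\Orm((H\lambda)^{1-\varepsilon})}$.
If $\lambda \geq H^{1/\varepsilon}$, then $(H\lambda)^{1-\varepsilon} \leq \lambda^{1-\varepsilon^2} \leq \lambda$, so this time is polynomial in $|\phi|$; decide the instance and output $\top$ or $\bot$.
Otherwise $\lambda$ is bounded by a polynomial in $n+\V$, and so is the size of $\xi$; output $\xi$.

\paragraph{The two consequences.}
A CNF formula of length $L$ takes $\Orm(L \log L)$ bits, and its satisfiability is decidable in linear space.
So \eqref{eq:collapse} gives an algorithm with running time $\Orm(2^{L^{1-\varepsilon/2}})$, contrary to the Satisfiability Hypothesis.
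If $\mathrm{P} = \mathrm{PSPACE}$, then \eqref{eq:collapse} holds because $\NSPACE(N) \subseteq \mathrm{PSPACE}$. \qed

\begin{remark}
One may prefer to count variability only on the letters of $\phi$.
In that case, let a window have up to $3n^2\V$ changes, at most $\V$ of them on the letters of $\phi$, and let the disjunction in $\kappa'$ range over those letters.
By Lemma~\ref{lem:ext}, no model is lost.
Lemma~\ref{lem:formula} and Theorem~\ref{th:uniform} then hold with the same proofs.
Theorem~\ref{th:main} holds with the same kind of size bound, but with the weaker time bound $|\phi|^{\Orm(n^2\V)}$.
\end{remark}

\section{Conclusion and future work}\label{sec:concl}

Run-length codes of a sliding window suffice to remove the metric information from an LTL formula over words of bounded variability.
With variability counted on the separated-next form, the output size is independent of the distances and the time is polynomial for each fixed $\V$.
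Alternatively, the time is polynomial in $\V$ too, and the size depends on the logarithm of the distances.
Unless the Satisfiability Hypothesis fails, no translation achieves both.

Formula \eqref{eq:xi} was designed for a short proof, and an implementation would replace the generic formula $T$ by explicit counters.
It would also be useful to identify classes of formulas for which truncating large gaps, as in \cite{FS09}, is sound.

\end{document}
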